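\documentclass{article}

\usepackage{amsmath,amsthm,amsfonts,bm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[textheight=9in,textwidth=5.5in,top=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Var}{\mathrm{var}}
\newcommand{\Pn}{\mathbb{P}_n}

\title{A short proof of asymptotic linearity for\\ treatment effect variable importance estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Treatment effect variable importance measures (TE-VIMs) help to identify the covariates that explain why a treatment benefits some patients more than others. Inference for TE-VIMs rests on a theorem of Hines, Diaz-Ordaz and Vansteelandt, by which a debiased estimator is asymptotically linear under either sample splitting or a Donsker condition. We give a shorter proof. The departure of the estimator from linearity is exactly a combination of two least squares excess losses and one weighted pseudo-outcome error. One argument covers both excess losses. It needs no joint remainder calculation and no control of the fourth moments of the regression errors. We also make explicit two conditions that the original proof uses but the original statement omits, and we show by example that neither can be dropped.
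\end{abstract}

Keywords: Causal inference; Effect modification; Influence curve; Sample splitting.

\section{Introduction}

Patients often differ in their response to a treatment, and investigators want to know which baseline characteristics account for the differences. Machine learning now offers flexible estimators of the conditional average treatment effect (CATE) \citep{Wager2018,Kennedy2023}, but a fitted CATE seldom answers this question by inspection. \citet{Hines2022}, hereafter HDV, therefore score a set of covariates by how much worse the treatment effect is predicted without them. Their treatment effect variable importance measure (TE-VIM) builds on the regression importance measure of \citet{Williamson2021} and on the treatment effect variance of \citet{Levy2021}.

The main result of HDV, their Theorem 1, says that an estimator of the TE-VIM is asymptotically linear even when its nuisance functions converge slowly. Their proof expands around an initial estimator, rearranges a remainder in which all the nuisance functions appear together, and then bounds three empirical process terms. Two of these bounds call for fourth moments of the CATE errors. How much of this work is needed?

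We show that the nuisance functions can be dealt with one at a time. More precisely, the estimator is a difference of two mean squared prediction errors, and this difference is affine in the pseudo-outcome being predicted. Substituting the true pseudo-outcome thus costs a single linear term, whose mean is the usual doubly robust bias. What is left is the same least squares problem twice. In that problem Pythagoras' theorem gives the bias, and the inequality $2|d|\le n^{-1/4}d^2+n^{1/4}$ takes the place of the fourth moment bounds.

Section \ref{sec:method} states the theorem, including the conditions that HDV invoke only in their proof. Section \ref{sec:examples} shows that the result is false without those conditions, and Section \ref{sec:related} discusses earlier arguments and some extensions. The complete proof is in Appendix \ref{app:proof}.

\section{Methodology}
\label{sec:method}

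\subsection{The estimand}

The data $\bm z_1,\dots,\bm z_n$ are independent copies of $\bm Z=(Y,A,\bm X)\sim P_0$, with a real outcome $Y$, a binary treatment $A$ and covariates $\bm X\in\mathbb R^p$. We write $P_0f=E\{f(\bm Z)\}$, $\Pn f=n^{-1}\sum_i f(\bm z_i)$ and $\|f\|=(P_0f^2)^{1/2}$, and usually omit function arguments. Fitted functions are held fixed in all expectations over $\bm Z$.

Let $\mu(a,\bm x)=E(Y|A=a,\bm X=\bm x)$ and $\pi(\bm x)=E(A|\bm X=\bm x)\in(0,1)$. Under the usual identification conditions the CATE is $\tau(\bm x)=\mu(1,\bm x)-\mu(0,\bm x)$, and as in HDV we take $\|\tau\|<\infty$. For $s\subseteq\{1,\dots,p\}$, let $\bm X_{-s}$ collect the covariates whose index is outside $s$, and put $\tau_s=E(\tau|\bm X_{-s})$. In particular $\tau_\emptyset=\tau$. The TE-VIM of $s$ is $\Theta_s=\|\tau-\tau_s\|^2$.

\subsection{CATE estimation}

The pseudo-outcome of \citet{Robins1994} is
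\begin{align*}
\varphi=\mu(1,\bm X)-\mu(0,\bm X)+\frac{A\{Y-\mu(1,\bm X)\}}{\pi(\bm X)}-\frac{(1-A)\{Y-\mu(0,\bm X)\}}{1-\pi(\bm X)}.
\end{align*}
It satisfies $E(\varphi|\bm X)=\tau$, and so $E(\varphi|\bm X_{-s})=\tau_s$. Let $\hat\varphi$ be the same expression with estimators $\hat\mu$ and $\hat\pi$ in place of $\mu$ and $\pi$. Let $\hat\tau=\hat\tau_\emptyset$ and $\hat\tau_s$ be any estimators of $\tau$ and $\tau_s$ that are functions of $\bm x$ and of $\bm x_{-s}$ respectively. The rate conditions of HDV are
\begin{enumerate}[label=(A\arabic*)]
\item $\|(\hat\pi-\pi)\{\hat\mu(a,\cdot)-\mu(a,\cdot)\}\|=o_P(n^{-1/2})$ for $a=0,1$;
\item $\|\hat\tau-\tau\|=o_P(n^{-1/4})$ and $\|\hat\tau_s-\tau_s\|=o_P(n^{-1/4})$.
\end{enumerate}

\subsection{TE-VIM estimation}

The estimator and its proposed influence curve (IC) are
\begin{align*}
\hat\Theta_s=\Pn\{(\hat\varphi-\hat\tau_s)^2-(\hat\varphi-\hat\tau)^2\},\qquad
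\phi_s=(\varphi-\tau_s)^2-(\varphi-\tau)^2-\Theta_s.
\end{align*}
Because $\phi_s+\Theta_s=(\tau-\tau_s)^2+2(\tau-\tau_s)(\varphi-\tau)$, we have
\begin{align}
E(\phi_s|\bm X)=(\tau-\tau_s)^2-\Theta_s,\qquad P_0\phi_s=0.\label{eq:ic}
\end{align}
We take $\|\phi_s\|<\infty$ throughout. The conclusion of HDV presupposes this, since $\|\phi_s\|^2$ is the limiting variance when $\Theta_s>0$, and $\phi_s=0$ otherwise.

The error in the pseudo-outcome enters only through
\begin{align*}
B=(\hat\tau-\hat\tau_s)(\hat\varphi-\varphi).
\end{align*}
The proof of HDV relies on two properties of $B$, which we record as an assumption.
\begin{enumerate}[label=(A\arabic*),start=3]
\item (a) $\|B\|=o_P(1)$. (b) If sample splitting is not used, then $B$ belongs to a fixed $P_0$-Donsker class with probability tending to one.
\end{enumerate}

\begin{theorem}
\label{thm:main}
Let (A1--A2) hold, and let $\epsilon,K,\delta$ be positive constants for which, almost surely, $\epsilon<\hat\pi<1-\epsilon$, $\Var(\varphi|\bm X)<K$ and $\|\hat\tau-\hat\tau_s\|<\delta$. Assume either of the following.
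\begin{enumerate}
\item \textbf{Sample splitting}: the data used to fit $\hat\pi,\hat\mu,\hat\tau,\hat\tau_s$ are independent of $\bm z_1,\dots,\bm z_n$.
\item \textbf{Donsker condition}: a fixed $P_0$-Donsker class contains $(\varphi-\hat\tau)^2$, $(\varphi-\hat\tau_s)^2$ and $(\hat\tau-\hat\tau_s)\hat\varphi$ with probability tending to one.
\end{enumerate}
Then
\begin{align}
\hat\Theta_s-\Theta_s=\Pn\phi_s+2\,\Pn B+o_P(n^{-1/2}).\label{eq:expansion}
\end{align}
Under (A3), $\Pn B=o_P(n^{-1/2})$, so that $\hat\Theta_s$ is asymptotically linear with IC $\phi_s$. It is then consistent for $\Theta_s$ and, when $\Theta_s>0$, the law of $n^{1/2}(\hat\Theta_s-\Theta_s)$ converges to $\mathcal N(0,\|\phi_s\|^2)$.
\end{theorem}

The hypotheses that precede \eqref{eq:expansion} are the ones printed in HDV's Theorem 1, and (A3) asks for nothing beyond what their proof takes for granted. For part (a), they describe the fitted functions as consistent, and their proof uses this in the form $\|\hat\varphi-\varphi\|_\infty=o_P(1)$. That implies (a), since $\|B\|\le\delta\|\hat\varphi-\varphi\|_\infty$. For part (b), their proof applies the Donsker property to $B$, although their statement lists $(\hat\tau-\hat\tau_s)\hat\varphi$. Moreover, \eqref{eq:expansion} does not use (A3). Under the printed hypotheses, the conclusion of HDV therefore holds if and only if $\Pn B=o_P(n^{-1/2})$.

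Their proof also uses $P_0(\hat\tau-\tau)^4=o_P(1)$ and $P_0(\hat\tau_s-\tau_s)^4=o_P(1)$. These do not follow from (A2), and we do not assume them.

\section{Examples}
\label{sec:examples}

The following examples concern the role of (A3) and play no part in the proof. In both, $p=1$, $s=\{1\}$, $X$ is uniform on $[-2,-1]\cup[1,2]$, $A\sim\text{Bernoulli}(1/2)$ is independent of $X$, and $Y=AX$. Then $\varphi=\tau=X$, $\tau_s=0$, $\Theta_s=7/3$ and $\phi_s=X^2-7/3$. We set $\hat\tau_s=0$. The norms in (A1--A2) will be zero, and the bounds involving $\epsilon,K,\delta$ will be evident.

\textbf{Part (a) cannot be dropped.} Take $\hat\pi=1/2$, $\hat\mu=0$ and $\hat\tau=\tau$. Nothing depends on the data, so conditions 1 and 2 and (A3)(b) all hold. However, $\hat\varphi=2AX$ and $B=(2A-1)X^2$. The IC is therefore $\phi_s+2B$, whose variance is $\|\phi_s\|^2+4E(X^4)$.

\textbf{Part (b) cannot be dropped.} For $n\ge256$, let $c=n^{-1/4}$, let $I(x)$ be the indicator of $\{x_1,\dots,x_n\}$, and take
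\begin{align*}
\hat\pi=\tfrac12+cI,\qquad \hat\tau=x+c^2I/x,\qquad \hat\mu(a,x)=a(x-c\hat\pi/\hat\tau).
\end{align*}
Then $\hat\varphi=X+c(A-\hat\pi)/\hat\tau$. As $|\hat\tau|\ge1$, every estimator is uniformly consistent and (A3)(a) holds. The three functions in condition 2 are
\begin{align*}
\frac{I}{nX^2},\qquad X^2,\qquad X^2+c(A-\tfrac12).
\end{align*}
The last two lie in the Donsker class $\{X^2+\gamma(A-\frac12):0\le\gamma\le1\}$. The first lies in the class of finitely supported functions $k(x)\ge0$ with $\sum_xk(x)\le1$. That class is also Donsker, since $P_0k=0$ and, almost surely, $\sup_k\mathbb P_mk\le1/m$ for every sample size $m$. The union of the two classes is Donsker, so condition 2 holds. However, $B=c(A-\hat\pi)$, and hence
\begin{align*}
n^{1/2}\,\Pn B=n^{1/4}\,\Pn(A-\tfrac12)-1=-1+o_P(1).
\end{align*}
By \eqref{eq:expansion}, the limiting law of $n^{1/2}(\hat\Theta_s-\Theta_s)$ is $\mathcal N(-2,\|\phi_s\|^2)$.

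\section{Related work and extensions}
\label{sec:related}

\subsection{Earlier arguments}

The closest argument is that of HDV. The three terms of our identity \eqref{eq:identity} already occur in their treatment of the empirical process term. We apply the split to the whole error, where it also yields the bias term by term, so their separate analysis of the remainder is no longer needed. \citet{Li2023} derive the same remainder for a targeted estimator and assume that the estimated IC converges in $L_2(P_0)$. \citet{Ziersen2024} adapt the one-step expansion to survival outcomes. \citet{Yu2026} studies the treatment effect variance through a difference of pseudo-outcome losses, with uniformly bounded regression estimates.

That an estimated risk minimizer contributes no first order bias is the central observation of \citet{Williamson2021,Williamson2023}. The general theorems in the latter paper assume $L_2(P_0)$ convergence of the estimated IC, which for squared error again involves fourth moments. The product formula \eqref{eq:bias} is standard and appears in \citet{Kennedy2023} and in HDV. Conditioning on the training sample is familiar from \citet{Chernozhukov2018}, and the truncation in Lemma \ref{lem:main} is the classical device from proofs of the weak law of large numbers. What we add is the bound \eqref{eq:bound}, which turns the $n^{-1/4}$ rate already needed for the bias into control of the fluctuations.

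\subsection{Cross-fitting and other pseudo-outcomes}

Suppose that the data form a fixed number of folds of comparable size, and that the functions evaluated on each fold are fitted without it. If the hypotheses hold in each fold, then averaging the foldwise expansions gives Theorem \ref{thm:main} for the cross-fitted estimator.

The formula for $\varphi$ is used only in \eqref{eq:bias}. The theorem thus holds for any pseudo-outcome with $E(\varphi|\bm X)=\tau$, once (A1) and the bound on $\hat\pi$ are replaced by $\|E(\hat\varphi-\varphi|\bm X)\|=o_P(n^{-1/2})$.

\section{Conclusion}

Asymptotic linearity of the TE-VIM estimator follows from one identity, one least squares argument used twice, and the double robustness of the pseudo-outcome. Analysts who use sample splitting need only check mean square rates for the two CATE estimators. They should also check that the pseudo-outcome estimator is consistent, since a known propensity score gives (A1) but does not guarantee the stated IC.

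\appendix

\section{Estimator Asymptotic Distribution}
\label{app:proof}

We work on the event, whose probability tends to one, that the norms assumed to vanish are finite.

\subsection{Proof of Theorem \ref{thm:main}}

For $t\in\{\emptyset,s\}$ let $D_t=(\varphi-\hat\tau_t)^2-(\varphi-\tau_t)^2$. The expression $(\varphi-\hat\tau_s)^2-(\varphi-\hat\tau)^2$ is affine in $\varphi$, and replacing $\varphi$ by $\hat\varphi$ adds $2B$ to it. Hence, exactly,
\begin{align}
\hat\Theta_s-\Theta_s-\Pn\phi_s=\Pn D_s-\Pn D_\emptyset+2\,\Pn B.\label{eq:identity}
\end{align}
It is enough to show that $\Pn D_t=o_P(n^{-1/2})$, and that $\Pn B=o_P(n^{-1/2})$ under (A3). Consistency and normality then follow from \eqref{eq:ic} and the central limit theorem. Both claims are instances of one lemma, proved in Section \ref{app:lemma}.

\begin{lemma}
\label{lem:main}
Let $\Delta=\hat f-f$, where $f$ is a fixed integrable function and $\hat f$ is a random function. Suppose that $|\Delta|\le g+h$ for random functions $g,h\ge0$, and that
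\begin{align*}
P_0\Delta=o_P(n^{-1/2}),\qquad P_0g=o_P(n^{-1/2}),\qquad\|h\|=o_P(1).
\end{align*}
Then $\Pn\Delta=o_P(n^{-1/2})$ if either (i) $\hat f,g,h$ are determined by data independent of $\bm z_1,\dots,\bm z_n$, or (ii) $\hat f$ lies in a fixed $P_0$-Donsker class $\mathcal F$ with probability tending to one.
\end{lemma}

\subsection{The CATE terms}

Fix $t$ and put $v=\hat\tau_t-\tau_t$ and $d=\tau-\tau_t$. Then $\|v\|=o_P(n^{-1/4})$ by (A2). Also $\|d^2\|\le\|\phi_s\|+\Theta_s<\infty$, by \eqref{eq:ic} if $t=s$ and trivially if $t=\emptyset$. Now $D_t=v^2-2v(\varphi-\tau_t)$, where $v$ is a function of $\bm X_{-t}$ and $E(\varphi-\tau_t|\bm X_{-t})=0$. Therefore
\begin{align*}
P_0D_t=\|v\|^2=o_P(n^{-1/2}).
\end{align*}
Since $\varphi-\tau_t=(\varphi-\tau)+d$ and $2|d|\le n^{-1/4}d^2+n^{1/4}$,
\begin{align}
|D_t|\le\underbrace{v^2+n^{-1/4}|v|\,d^2}_{g}\;+\;\underbrace{|v|\,\bigl(n^{1/4}+2|\varphi-\tau|\bigr)}_{h}.\label{eq:bound}
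\end{align}
The Cauchy--Schwarz inequality and the bound $\Var(\varphi|\bm X)<K$ give, respectively,
\begin{align*}
P_0g\le\|v\|^2+n^{-1/4}\|v\|\,\|d^2\|=o_P(n^{-1/2}),\qquad
\|h\|\le(n^{1/4}+2K^{1/2})\|v\|=o_P(1).
\end{align*}
Lemma \ref{lem:main} applies with $\hat f=(\varphi-\hat\tau_t)^2$ and $f=(\varphi-\tau_t)^2$, and gives $\Pn D_t=o_P(n^{-1/2})$.

\subsection{The pseudo-outcome term}

Averaging the definition of $\hat\varphi$ over $(Y,A)$ given $\bm X$ yields
\begin{align}
r\equiv E(\hat\varphi-\varphi|\bm X)=(\hat\pi-\pi)\left\{\frac{\hat\mu(1,\cdot)-\mu(1,\cdot)}{\hat\pi}+\frac{\hat\mu(0,\cdot)-\mu(0,\cdot)}{1-\hat\pi}\right\}.\label{eq:bias}
\end{align}
Both denominators exceed $\epsilon$, so by (A1) we have $|P_0B|=|P_0\{(\hat\tau-\hat\tau_s)r\}|\le\delta\|r\|=o_P(n^{-1/2})$. Under (A3), Lemma \ref{lem:main} applies with $\hat f=B$, $f=g=0$ and $h=|B|$, and gives $\Pn B=o_P(n^{-1/2})$. \qed

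\subsection{Proof of Lemma \ref{lem:main}}
\label{app:lemma}

We need only show that $n^{1/2}(\Pn-P_0)\Delta=o_P(1)$.

(i) Truncate $\Delta$ to $[-h,h]$. The truncated function has variance at most $\|h\|^2$, and the part removed is at most $g$ in absolute value. Conditionally on the independent data, the mean of $n^{1/2}|(\Pn-P_0)\Delta|$ is therefore at most $\|h\|+2n^{1/2}P_0g=o_P(1)$. Markov's inequality, applied conditionally, and bounded convergence give the claim.

(ii) We use two textbook facts about a Donsker class $\mathcal F$. First, $\{k-P_0k:k\in\mathcal F\}$ is totally bounded in $L_2(P_0)$, so its closure $C$ is compact \citep[Section 2.1.2]{Vaart1996}. Second, if $\hat f\in\mathcal F$ with probability tending to one, $f\in L_2(P_0)$ and $\|\hat f-f\|=o_P(1)$, then $n^{1/2}(\Pn-P_0)(\hat f-f)=o_P(1)$ \citep[Lemma 19.24]{Vaart1998}.

The inclusion of $C$ in $L_1(P_0)$ is a continuous injection of a compact set. Hence $C$ is closed in $L_1(P_0)$, and the two norms induce the same topology on it. As $P_0|\Delta|\le P_0g+\|h\|=o_P(1)$, the function $\hat f-P_0\hat f$ tends to $f-P_0f$ in $L_1(P_0)$, in probability. It follows that $f-P_0f\in C$ and that $\|\Delta-P_0\Delta\|=o_P(1)$. Thus $f\in L_2(P_0)$ and $\|\Delta\|=o_P(1)$, and the second fact applies. \qed

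\end{document}
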